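\documentclass[amsmath,amssymb,aps,prl,reprint,onecolumn]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Po}{\Pi_{\mathrm o}}
\newcommand{\Pe}{\Pi_{\mathrm e}}
\newcommand{\Tw}{\mathcal{T}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}
\title{Sharp tail bounds for barren plateaus in random brickwork circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The barren plateau theorem says that a sufficiently random quantum circuit has a sizable gradient only with probability exponentially small in the number $n$ of qubits. We determine the order of the exponent for circuits with $L$ brickwork rounds of Haar random two-qubit gates. The probability that a gradient component exceeds a fixed threshold is at most $\exp[-\Omega(\min\{L\log L,2^n\})]$. For $L\ge(\log n)^4$ this holds for every bounded observable, with arbitrary unitaries between the rounds. For local observables on a plain chain it holds at every depth, and we prove a matching lower bound for a two-qubit observable. Existing arguments from unitary designs and spectral gaps give an exponent at most linear in $L$. The improvement rests on a new estimate, uniform in $n$: one round contracts an irreducible representation by an inverse power of the size of its highest weight, until that size reaches $2^n$.
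\end{abstract}

\maketitle

Variational quantum algorithms often start from a random circuit and follow the gradient of an expectation value. McClean, Boixo, Smelyanskiy, Babbush and Neven~\cite{McClean} identified a basic obstacle to this procedure. If the circuit on one side of a parameter is a unitary 2-design, the derivative has mean zero and variance exponentially small in the number $n$ of qubits. By Chebyshev's inequality, a gradient of fixed size then occurs with probability $O(2^{-n})$.

The variance has since been studied for shallow circuits~\cite{Cerezo,Napp} and for circuits with a prescribed Lie algebra~\cite{Ragone,Fontana}. Its decay has been related to concentration of the objective~\cite{Arrasmith} and extended to the effect of replacing a whole gate~\cite{Zhang}. Second moments, however, do not tell us how rare the useful initial points are. For a Haar random unitary, Levy's lemma~\cite{Ledoux} bounds their probability by $\exp[-\Omega(2^n)]$, far below what the variance shows.

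Higher designs interpolate between these estimates~\cite{Low}. Cotler, Hunter-Jones and Ranard~\cite{Cotler} applied them to local fluctuations in brickwork circuits. Assuming that the design order grows linearly with the depth $L$, they obtained tails $e^{-\Omega(L)}$ out to exponential depth. Following Refs.~\cite{BHH,Chen}, this growth is now a consequence of the constant spectral gap proved by Baer and Haah~\cite{BH}, whose exact value was found by Dong and Fan~\cite{DF}. To our knowledge, $e^{-\Omega(L)}$ is the best tail bound available for these circuits. Related small-ball estimates for the full unitary in other circuit models appear in Ref.~\cite{Li}.

We will show that the correct exponent is $\min\{L\log L,2^n\}$. At linear depth, the regime considered for chains in Ref.~\cite{McClean}, the probability of a large gradient is therefore $n^{-\Theta(n)}$. The exponent reaches the order of its Haar value at depth of order $2^n/n$. We first state the upper bound and the estimate behind it, and then give a matching example and a comparison with design arguments. The longer proofs are in the appendices.

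\subsection{Tail bounds for gradients in random circuits}

As in Ref.~\cite{McClean}, consider a circuit and an objective
\begin{align}
U(\vec\theta)=\prod_k e^{-i\theta_kV_k}W_k,\qquad
E(\vec\theta)=\tr\!\left[H\,U(\vec\theta)\rho\,U(\vec\theta)^\dagger\right].
\end{align}
The $V_k$ are Hermitian with $\|V_k\|\le1$, the $W_k$ are random unitaries, and $\rho$ is a fixed state. We shift and rescale the observable so that $\tr H=0$ and $\|H\|\le1$. The angles may be fixed, or drawn independently of the circuit. We write $d=2^n$, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

Label the qubits $1,\dots,n$ and call $(j,j+1)$ bond $j$. A \emph{round} applies independent Haar random $U(4)$ gates first to all even bonds and then to all odd bonds. A circuit \emph{contains $L$ rounds} if, for every fixed $\vec\theta$, it has the distribution of
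\begin{align}
A_LB_LA_{L-1}\cdots A_1B_1A_0. \label{eq:model}
\end{align}
Here the $B_l$ are independent rounds, and $(A_0,\dots,A_L)$ is any tuple of unitaries independent of them. The $A_l$ need not be local. Thus any geometry is allowed, provided that its gate schedule includes such pairs of layers along a path through all the qubits.

A circuit is \emph{plain} if it consists only of the $L$ rounds, with the parameters placed inside the two-qubit gates, which we call bricks. Each brick has the form $g'R(\vec\theta)g$, where $g,g'$ are independent Haar gates and $R$ is a product of rotations on the same bond. This is Eq.~\eqref{eq:model} with every $A_l=I$.

\begin{theorem}\label{thm:main}
Let the circuit contain $L\ge2$ rounds. Assume either that (a) $L\ge(\log n)^4$, or that (b) the circuit is plain and $H$ acts on at most $L$ consecutive qubits. Then for every $k$ and every $\epsilon$ with $2^{-\min\{n/5,\sqrt L\}}\le\epsilon\le1$,
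\begin{align}
\Pr\big(|E|\ge\epsilon\big),\ \ \Pr\big(|\partial_kE|\ge2\epsilon\big)\ \le\ C\exp\!\big[-c\min\{L\log L,\ \epsilon^42^n\}\big].
\end{align}
\end{theorem}

To describe the main step, take an irreducible representation of $U(d)$ on which scalars act trivially. Its highest weight $\lambda_1\ge\dots\ge\lambda_d$ sums to zero. We call the integer $\ell=\frac12\sum_i|\lambda_i|$ its \emph{level}; gradings of this kind are used for product mixing in Ref.~\cite{EKLM}. Averaging over the odd or the even layer gives an orthogonal projector $\Po$ or $\Pe$, so a round averages to $\Po\Pe$. We use one external result about random circuits, Theorem 1.3(3) of Ref.~\cite{BH}: there is an absolute constant $a<1$ such that
\begin{align}
\|\Po\Pe\|\le a\qquad\text{whenever }\ell\ge1. \label{eq:gap}
\end{align}
By Theorem 1.1 of Ref.~\cite{DF}, one may take $a=4/5$ for all $n\ge2$. We prove that the contraction is much stronger at high level.

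\begin{theorem}\label{thm:level}
There is an absolute constant $\gamma>0$ such that, for all $n\ge2$ and every irreducible representation of level $\ell\ge1$,
\begin{align}
\|\Po\Pe\|\le C\min\{\ell,2^n\}^{-\gamma}.
\end{align}
\end{theorem}

The proof is in Appendix I, and its idea is as follows. Restricting the representation to the unitaries on the first $j$ qubits defines commuting level observables $\ell_1\le\dots\le\ell_n$. A gate on bond $j$ changes only $\ell_j$. Away from the left end, it moves $\ell_j$ on average to about $\frac15\ell_{j-1}+\frac45\ell_{j+1}$. These weights are familiar from operator spreading~\cite{NVH,KRPS}, and we obtain them from Casimir operators, which were used for random Pauli rotations in Ref.~\cite{HLT}. The bias implies that a profile $(\ell_j)$ which rises by a large factor cannot be typical for both layers. The overlap of the two invariant subspaces on such profiles is an inverse power of that factor.

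Theorem~\ref{thm:main} follows by splitting a high power of the objective according to level. The low levels span a small space and are controlled by Levy's lemma. The high levels lose a factor $L^{-c}$ in each round, until the bound saturates. Appendix II removes a dimensional prefactor that would spoil this argument at small depth, and Appendix III completes the proof.

\subsection{A matching example}

The exponent is optimal already for $H=Z_1Z_2$, the observable used in the simulations of Ref.~\cite{McClean}.

\begin{theorem}\label{thm:lower}
Take a plain circuit with $n\ge3$, $L\ge2$, input $\ket{0^n}$ and $H=Z_1Z_2$. Let $V_k$ be a nonidentity Pauli operator inside any brick on bond $1$. Then
\begin{align}
\Pr\big(|\partial_kE|\ge1\big)\ge\exp\!\big[-C\min\{L\log L,2^n\}\big].
\end{align}
\end{theorem}

The proof is in Appendix IV. The term $L\log L$ is the cost of tuning the $O(L)$ bricks that touch the observed qubits to within $O(1/L)$ of the identity. Theorem~\ref{thm:main} shows that no other mechanism improves on this by more than a constant factor in the exponent.

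The logarithm also lets us determine how many gates separate a random circuit from a useful one.

\begin{corollary}\label{cor}
Fix $\epsilon\in(0,1/2)$. There is $c_\epsilon>0$ such that the following holds for plain circuits with $n$ sufficiently large, $L\ge n$ and $L\log L\le2^n$. With probability at least $1-L^{-c_\epsilon L}$, every circuit obtained by replacing at most $c_\epsilon L$ bricks with arbitrary two-qubit gates has $|E|<2\epsilon$.
\end{corollary}

\begin{proof}
Fix $m=\lfloor c_\epsilon L\rfloor\le L/2$ positions, and fix replacements from an $\epsilon/(2m)$-net of $U(4)$. At least $L/2$ rounds are untouched, and the others can be absorbed into the $A_l$. Theorem~\ref{thm:main}(a) gives $\Pr(|E|\ge\epsilon)\le CL^{-c\epsilon^4L}$. There are at most $(nL)^m(Cm/\epsilon)^{16m}\le(CL/\epsilon)^{18m}$ choices, so a union bound applies for small $c_\epsilon$. Rounding arbitrary replacements to the net changes $E$ by at most $\epsilon$.
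\end{proof}

In the example of Theorem~\ref{thm:lower}, $L+1$ replacements always suffice to reach $E=1$. One sets the bricks on bond $2$ to the identity and then chooses the last brick on bond $1$. In the range of the corollary, the number of bricks that must be changed is thus $\Theta(L)$, even for an optimizer with full knowledge of the circuit.

\subsection{Contrast with bounds from unitary designs}

The 2-design hypothesis alone cannot improve the probability $O(2^{-n})$. Suppose that the circuits on both sides of a parameter are uniform Clifford operations, that the input is $\ket{0^n}$, and that $H$ and $V_k$ are nonidentity Pauli operators. At $\theta_k=0$ the derivative lies in $\{0,\pm2\}$, and its variance is $\Theta(2^{-n})$~\cite{McClean}. It therefore has magnitude $2$ with probability $\Theta(2^{-n})$.

The spectral gap controls designs of every order, but it also has a limit. For $n\ge4$, the supremum of $\|(\Po\Pe)^L\|$ over nontrivial irreducible representations is exactly $[\frac45\cos(\pi/n)]^{2L-1}$~\cite{DF}. An argument that bounds its error by this norm cannot go below $e^{-O(L)}$. In the proof of Corollary~\ref{cor}, such a tail would allow only $O(L/\log L)$ replacements. The supremum is attained at level two, and Theorem~\ref{thm:level} lets us treat such slow representations separately.

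\subsection{Conclusions}

For Haar random brickwork circuits we have found the exponent in the barren plateau theorem up to constant factors, at all depths and sizes in the case of the observable $Z_1Z_2$. From depth $(\log n)^4$ onward, the upper bound is unaffected by the choice of observable or by unitaries inserted between the rounds.

We have not optimized the constants, and the proof gives a small value of $\gamma$. The distribution of the gates also matters. In the circuit simulated in Ref.~\cite{McClean}, the rotation axes are drawn from $\{X,Y,Z\}$. With probability $9^{-L}$, all $L$ layers use the $Z$ axis on the first two qubits and conserve $Z_1Z_2$. Theorem~\ref{thm:main} therefore does not extend to that ensemble. We leave open which other gate distributions obey the $L\log L$ law.

\begin{thebibliography}{99}
\bibitem{McClean} J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, ``Barren plateaus in quantum neural network training landscapes,'' arXiv:1803.11173.
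\bibitem{Cerezo} M. Cerezo, A. Sone, T. Volkoff, L. Cincio, and P. J. Coles, ``Cost function dependent barren plateaus in shallow parametrized quantum circuits,'' arXiv:2001.00550.
\bibitem{Napp} J. Napp, ``Quantifying the barren plateau phenomenon for a model of unstructured variational ans\"atze,'' arXiv:2203.06174.
\bibitem{Ragone} M. Ragone \emph{et al.}, ``A Lie algebraic theory of barren plateaus for deep parameterized quantum circuits,'' arXiv:2309.09342.
\bibitem{Fontana} E. Fontana \emph{et al.}, ``The adjoint is all you need: Characterizing barren plateaus in quantum ans\"atze,'' arXiv:2309.07902.
\bibitem{Arrasmith} A. Arrasmith, Z. Holmes, M. Cerezo, and P. J. Coles, ``Equivalence of quantum barren plateaus to cost concentration and narrow gorges,'' arXiv:2104.05868.
\bibitem{Zhang} H.-K. Zhang, C. Zhu, G. Liu, and X. Wang, ``Fundamental limitations on optimization in variational quantum algorithms,'' arXiv:2205.05056.
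\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon} (American Mathematical Society, 2001).
\bibitem{Low} R. A. Low, ``Large deviation bounds for $k$-designs,'' Proc. R. Soc. A \textbf{465}, 3289 (2009).
\bibitem{Cotler} J. Cotler, N. Hunter-Jones, and D. Ranard, ``Fluctuations of subsystem entropies at late times,'' arXiv:2010.11922.
\bibitem{BHH} F. G. S. L. Brand\~ao, A. W. Harrow, and M. Horodecki, ``Local random quantum circuits are approximate polynomial-designs,'' Commun. Math. Phys. \textbf{346}, 397 (2016).
\bibitem{Chen} C.-F. Chen, J. Haah, J. Haferkamp, Y. Liu, T. Metger, and X. Tan, ``Incompressibility and spectral gaps of random circuits,'' arXiv:2406.07478.
\bibitem{BH} T. Baer and J. Haah, ``Random unitary circuits with constant spectral gap,'' arXiv:2607.20919.
\bibitem{DF} Z. Dong and X. Fan, ``Spectral gaps and slow modes of Pauli rotations and random quantum circuits,'' arXiv:2609.40164.
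\bibitem{Li} Z. Li, ``One gate at a time: Complexity growth in random quantum circuits,'' arXiv:2609.17457.
\bibitem{EKLM} D. Ellis, G. Kindler, N. Lifshitz, and D. Minzer, ``Product mixing in compact Lie groups,'' STOC (2024).
\bibitem{NVH} A. Nahum, S. Vijay, and J. Haah, ``Operator spreading in random unitary circuits,'' Phys. Rev. X \textbf{8}, 021014 (2018).
\bibitem{KRPS} C. W. von Keyserlingk, T. Rakovszky, F. Pollmann, and S. L. Sondhi, ``Operator hydrodynamics, OTOCs, and entanglement growth in systems without conservation laws,'' Phys. Rev. X \textbf{8}, 021013 (2018).
\bibitem{HLT} J. Haah, Y. Liu, and X. Tan, ``Efficient approximate unitary designs from random Pauli rotations,'' arXiv:2402.05239.
\bibitem{DHB} A. M. Dalzell, N. Hunter-Jones, and F. G. S. L. Brand\~ao, ``Random quantum circuits anti-concentrate in log depth,'' arXiv:2011.12277.
\bibitem{SHH} T. Schuster, J. Haferkamp, and H.-Y. Huang, ``Random unitaries in extremely low depth,'' arXiv:2407.07754.
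\bibitem{AALV} D. Aharonov, I. Arad, Z. Landau, and U. Vazirani, ``The detectability lemma and quantum gap amplification,'' arXiv:0811.3412.
\bibitem{Boas} R. P. Boas, \emph{Entire Functions} (Academic Press, 1954), Chap.~11.
\end{thebibliography}

\subsection{Appendix I}

This appendix proves Theorem~\ref{thm:level}. All representations are unitary, finite dimensional and trivial on scalars. We use the same letter for a group element and its action. For a Pauli string $P$, let $J_P$ be the Hermitian generator of the action of $e^{i\theta P}$.

For a set $A$ of qubits, let $U(A)$ be the group of unitaries supported on $A$, and put $d_A=2^{|A|}$. Let $\ell_A$ be the operator that multiplies each isotypic component of $U(A)$ by its level. It commutes with $U(A)$ and $U(A^c)$. The weights of an irreducible representation lie in the convex hull of the permutations of its highest weight. Its level is therefore the maximum of $\frac12\|w\|_1$ over its weights $w$. We need three facts.

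(i) \emph{If $A\subseteq B$, then $\ell_A$ and $\ell_B$ commute and $\ell_A\le\ell_B$.} Indeed, $\ell_B$ commutes with $U(A)$. Restricting a weight to the diagonal torus of $U(A)$ sums its entries in groups, which cannot increase its 1-norm.

(ii) \emph{Every $J_P$ changes $\ell_A$ by at most one.} The linear map $P\otimes v\mapsto J_Pv$ is $U(A)$-equivariant, and the $U(A)$-weights of the $d\times d$ matrices have 1-norm at most two. Hence $J_P$ raises $\ell_A$ by at most one. Being Hermitian, it also lowers $\ell_A$ by at most one.

(iii) \emph{The Casimir operator $\kappa_A=(2d_A^2)^{-1}\sum_PJ_P^2$, summed over Pauli strings supported in $A$, satisfies}
\begin{align}
\kappa_A\ge\ell_A/2,\qquad |\kappa_A-\ell_A|\le\ell_A^2/d_A. \label{eq:cas}
\end{align}
To see this, use the standard eigenvalue $2d_A\kappa_A=\sum_i\lambda_i^2+\sum_{i<j}(\lambda_i-\lambda_j)$. Since $\sum_j|\lambda_i-\lambda_j|\ge d_A|\lambda_i|$, the second sum is at least $d_A\ell_A$. It also equals $2d_A\ell_A-\sum_i(2i-1)(\mu_i+\nu_i)$, where $\mu,\nu$ are the partitions of $\ell_A$ formed by the positive and negative entries of $\lambda$. Both $\sum_i\lambda_i^2$ and $\sum_i(2i-1)(\mu_i+\nu_i)$ lie in $[0,2\ell_A^2]$, which gives Eq.~\eqref{eq:cas}.

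Write $\ell_j,\kappa_j$ when $A=\{1,\dots,j\}$, and let $\Tw_j(O)=\int gOg^{-1}\,dg$ be the average over the gates on bond $j$. These gates commute with $\ell_i$ for every $i\ne j$. Averaging makes a nonidentity Pauli operator on the bond uniform among 15 possibilities, of which 3 act trivially on qubit $j+1$; cross terms vanish by Schur orthogonality. Thus $\Tw_j(4^j\kappa_j-4^{j-1}\kappa_{j-1})=\frac15(4^{j+1}\kappa_{j+1}-4^{j-1}\kappa_{j-1})$, or
\begin{align}
\Tw_j(\kappa_j)=\tfrac15\kappa_{j-1}+\tfrac45\kappa_{j+1}. \label{eq:drift}
\end{align}
For an integer $M$, define the capped levels $z_j=\min\{\ell_j+1,M\}$.

\begin{lemma}\label{lem:gate}
There are absolute constants $\beta>0$ and $M_*\ge2$ such that, if $M\ge M_*$, $j<n$ and $2^j\ge M^3$, then
\begin{align}
\Tw_j(\phi_j)\le I,\qquad\text{where }\ \phi_j=z_{j-1}^{\beta}\,z_j^{-4\beta}\,z_{j+1}^{3\beta}.
\end{align}
\end{lemma}

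\begin{proof}
Restrict to a joint isotypic component of $U(\{1,\dots,j-1\})$ and $U(\{1,\dots,j+1\})$. It is preserved by $\ell_j$, by $\kappa_j$ and by the gates on bond $j$. On it, $p=\ell_{j-1}$, $q=\ell_{j+1}$, $\kappa_{j\pm1}$ and $z_\pm=z_{j\pm1}$ are scalars, and $p\le\ell_j\le q$. If $p=q$ then $\phi_j=I$, so assume $q\ge p+1$.

\emph{Step 1: small values of $\ell_j$ are unlikely.} We claim that, for an absolute $\zeta>0$,
\begin{align}
\big\|\Tw_j\big(\one[\ell_j\le u]\big)\big\|\le C\,(1/u+u/q)^\zeta\qquad(1\le u\le M). \label{eq:anti}
\end{align}
Let $\chi$ equal one on $[0,u]$, vanish on $[2u,\infty)$, and be linear in between. Put $\chi_g=g\chi(\ell_j)g^{-1}$ and $K_g=g\kappa_jg^{-1}$. The definition of $\kappa_j$ and Eq.~\eqref{eq:cas} give
\begin{align*}
\|K_g\|\le4\kappa_{j+1},\qquad\|K_g\chi_g\|\le2u+4u^2/2^j\le4u.
\end{align*}
For any two gates $g,g'$, the operator $g'^{-1}K_gg'$ is quadratic in the $J_P$. By (ii) it is a sum of parts that shift $\ell_j$ by $m=-2,\dots,2$. Each part is a Fourier coefficient under conjugation by $e^{ix\ell_j}$, so it has norm at most $\|K_g\|$. Its commutator with $\chi(\ell_j)$ has norm at most $|m|\,\|K_g\|/u$. Therefore $\|[K_g,\chi_{g'}]\|\le24\kappa_{j+1}/u$.

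The dependence of $K_g$ on $g$ is through products of two matrix elements of the adjoint action of $U(4)$. Fix a real basis $f_1,\dots,f_r$ for the span of these products; it does not depend on $n$, $j$ or the representation. Then $\Delta(g_1,\dots,g_r)=\det[f_i(g_b)]$ is a nonzero real analytic function on the compact connected manifold $U(4)^r$. By Weierstrass preparation, $|\Delta|^{-\omega}$ is integrable for some absolute $\omega\in(0,1)$. When $\Delta\ne0$, Cramer's rule gives coefficients $|w_b|\le C/|\Delta|$ such that $\int f_i\,dg=\sum_bw_bf_i(g_b)$ for all $i$. Consequently
\begin{align*}
\sum_bw_bK_{g_b}=\Tw_j(\kappa_j),
\end{align*}
and the right side is a scalar of size at least $\frac45\kappa_{j+1}$ by Eq.~\eqref{eq:drift}.

Let $\Phi=\chi_{g_1}\cdots\chi_{g_r}$. Commuting $K_{g_b}$ past the first $b-1$ factors gives $\|K_{g_b}\Phi\|\le24r\kappa_{j+1}/u+4u$. Summing with the coefficients $w_b$ and using $\kappa_{j+1}\ge q/2$, we obtain
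\begin{align*}
\|\Phi\|\le C(1/u+u/q)/|\Delta|.
\end{align*}
Also $\|\Phi\|\le1$. For independent Haar gates $g_b$, the mean of $\Phi$ is the $r$th power of the positive operator $\Tw_j(\chi(\ell_j))$. Thus
\begin{align*}
\|\Tw_j(\chi(\ell_j))\|^r\le\Ex\|\Phi\|\le\Ex\|\Phi\|^\omega\le C(1/u+u/q)^\omega.
\end{align*}
This proves Eq.~\eqref{eq:anti} with $\zeta=\omega/r$.

\emph{Step 2: a negative moment.} For $0<\delta<1$ we have $\|\Tw_j(\one[z_j\le\delta z_+])\|\le C\delta^{\zeta/2}$. Indeed, the projector vanishes if $\delta z_+<1$. Otherwise it is dominated by $\one[\ell_j\le u]$ with $u=\sqrt\delta\,z_+$, and then $1/u\le\sqrt\delta$ and $u/q\le2\sqrt\delta$. Integrating this tail bound gives, for $0<s<\zeta/4$,
\begin{align}
\Tw_j\big((z_+/z_j)^s\big)\le1+Cs. \label{eq:neg}
\end{align}

\emph{Step 3: the mean.} We claim that
\begin{align}
\Tw_j(z_j)\ge\tfrac29z_-+\tfrac79z_+. \label{eq:mean}
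\end{align}
Choose $\Lambda\ge1$ so that $C(2/\Lambda)^\zeta\le2/9$ for the constant in Eq.~\eqref{eq:anti}, and put $M_*=180\Lambda^2$. Suppose first that $q>\Lambda M$. Then $z_+=M$, and Eq.~\eqref{eq:anti} gives $\Tw_j(\one[\ell_j>M])\ge7/9$. This implies Eq.~\eqref{eq:mean}. If instead $q\le\Lambda M$, then $4q^2/2^j\le1/45$, so Eqs.~\eqref{eq:cas} and \eqref{eq:drift} give
\begin{align*}
\Tw_j(\ell_j)\ge p+\tfrac45(q-p)-\tfrac1{45}\ge p+\tfrac79(q-p).
\end{align*}
The concave nondecreasing function $x\mapsto\min\{x+1,M\}$ lies above its chord on $[p,q]$, and Eq.~\eqref{eq:mean} follows again.

\emph{Step 4: combining the bounds.} Put $y=(z_+/z_-)^s\ge1$. The convex decreasing function $z\mapsto z^{-s}$ lies below its chord on $[z_-,z_+]$. By Eq.~\eqref{eq:mean},
\begin{align*}
\Tw_j\big((z_+/z_j)^s\big)\le1+\tfrac29(y-1).
\end{align*}
Since $2/9<1/4$, there is an absolute $y_0>1$ such that the right side is at most $y^{1/4}$ for $1\le y\le y_0$. Fix $s$ so small that the bound in Eq.~\eqref{eq:neg} is at most $y_0^{1/4}$. Then $\Tw_j((z_+/z_j)^s)\le y^{1/4}$ for every $y\ge1$. This is the lemma with $\beta=s/4$.
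\end{proof}

\begin{lemma}\label{lem:growth}
Let $M\ge M_*$, $k\le n$ and $2^k\ge M^3$. Let $A$ consist of the first $k$ or the last $k$ qubits. In an irreducible representation of level at least $M$,
\begin{align}
\big\|\Po\,\one[\ell_A+1\le\sqrt M]\,\Pe\big\|\le M^{-\beta/4}.
\end{align}
\end{lemma}

\begin{proof}
Reflecting the chain either preserves or exchanges the two layers, and exchanging them amounts to taking an adjoint. So let $A=\{1,\dots,k\}$. For $k=n$ the middle projector vanishes, so assume $k<n$.

Let $F_{\mathrm o}$ and $F_{\mathrm e}$ be the products of the $\phi_j$ over odd and even $j\in[k,n-1]$. All these positive operators commute by (i). Within either product, a gate on bond $j$ commutes with every factor except $\phi_j$. For odd $j$ we have $\Po O\Po=\Po\Tw_j(O)\Po$ for any $O$. Removing one factor at a time with Lemma~\ref{lem:gate} gives $\Po F_{\mathrm o}\Po\le\Po$. Likewise $\Pe F_{\mathrm e}\Pe\le\Pe$. Hence $\Po F_{\mathrm o}^{1/2}$ and $F_{\mathrm e}^{1/2}\Pe$ are contractions.

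Let $Q=\one[\ell_k+1\le\sqrt M]$. The full product telescopes, and since $z_n=M$, on the range of $Q$ it satisfies
\begin{align*}
F_{\mathrm o}F_{\mathrm e}=\Big(\frac{z_n}{z_k}\Big)^{3\beta}\Big(\frac{z_{k-1}}{z_{n-1}}\Big)^{\beta}\ge M^{3\beta/2}M^{-\beta}=M^{\beta/2}.
\end{align*}
Now write $\Po Q\Pe=(\Po F_{\mathrm o}^{1/2})\,(F_{\mathrm o}F_{\mathrm e})^{-1/2}Q\,(F_{\mathrm e}^{1/2}\Pe)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Let $\alpha(n,M)$ be the supremum of $\|\Po\Pe\|$ over irreducible representations of level at least $M$ on $n$ qubits. Set
\begin{align*}
M_i=2^{2^i},\qquad k_i=2^{i+3},\qquad\alpha_i=\alpha(k_i,M_i),\qquad e_i=M_i^{-\beta/8}.
\end{align*}
Then $M_{i+1}=M_i^2$ and $2^{k_i}\ge M_{i+1}^3$. Fix $i_0$ such that $M_{i_0}\ge M_*$ and $a+2e_{i_0}<1$, and let $i\ge i_0$.

Take an irreducible representation of level at least $M_{i+1}$ on $n\ge k_i$ qubits. Let $A$ be the first $k_i$ qubits, let $P_A=\one[\ell_A\ge M_i]$, and let $T_A$ be the averaged round formed from the bonds inside $A$. We have $\Po P_A\Pe=\Po T_AP_A\Pe$ and $\|T_AP_A\|\le\alpha_i$. Lemma~\ref{lem:growth} gives $\|\Po(I-P_A)\Pe\|\le e_i^4$. Therefore
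\begin{align}
\alpha(n,M_{i+1})\le\alpha_i+e_i^4\qquad(n\ge k_i). \label{eq:extend}
\end{align}

When $n=2k_i$, let $B$ be the other half of the chain and use
\begin{align*}
I=P_AP_B+(I-P_A)+P_A(I-P_B).
\end{align*}
Between $\Po$ and $\Pe$, the first term contributes at most $\|T_AP_A\|\,\|T_BP_B\|\le\alpha_i^2$. Since $k_i$ is even, $P_A$ commutes with $\Po$, so each of the other two terms contributes at most $e_i^4$. Thus $\alpha_{i+1}\le\alpha_i^2+2e_i^4$. As $e_{i+1}=e_i^2$, it follows that
\begin{align*}
\alpha_{i+1}+2e_{i+1}\le(\alpha_i+2e_i)^2.
\end{align*}
By Eq.~\eqref{eq:gap}, $\alpha_i\le(a+2e_{i_0})^{2^{i-i_0}}=M_i^{-\gamma'}$ for an absolute $\gamma'>0$.

Finally, let $m=\min\{\ell,2^n\}$, and take the largest $i$ with $M_i\le m^{1/8}$. If there is no such $i\ge i_0$, then $m$ is bounded and the theorem holds by enlarging $C$. Otherwise $k_i\le n$, $M_{i+1}\le\ell$ and $M_i>m^{1/16}$, so Eq.~\eqref{eq:extend} finishes the proof.
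\end{proof}

\subsection{Appendix II}

We next bound the purity of the average of $p$ copies of the state. The estimate is in the spirit of low-depth anticoncentration and design results~\cite{DHB,SHH}, but we need it with arbitrary unitaries between the rounds. The counting of excited blocks follows the idea of the detectability lemma~\cite{AALV}. For operators, $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

\begin{lemma}\label{lem:purity}
There is an absolute constant $C_0$ with the following property. Let $n\ge3$ and $p\ge1$. Obtain $\ket\psi$ from a fixed pure state by at least $C_0(p\log n)^3$ independent rounds, interleaved with fixed unitaries. Then $\sigma=\Ex(\ket\psi\bra\psi)^{\otimes p}$ satisfies
\begin{align}
\|\sigma\|_2\le d^{-p/2}\exp[C_0(p\log n)^3].
\end{align}
\end{lemma}

\begin{proof}
We use the representation by conjugation on operators on $(\mathbb C^d)^{\otimes p}$. Put $h=\lfloor\log_2n\rfloor+1$. For each scale $s=1,\dots,h$, consider the intervals $\{i2^s+1,\dots,(i+1)2^s\}$ that meet $\{1,\dots,n\}$. Call one \emph{full} if it is contained in $\{1,\dots,n\}$. At most one interval at each scale is not full, and the single interval at scale $h$ is not full.

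For a full interval $A$, the projector $Q_A=\one[\ell_A=0]$ is the Haar average over $U(A)$. These projectors commute with one another and with $\Po$. Let $N_s=\sum_A(I-Q_A)$, summed over the full intervals at scale $s$. With the product over the same intervals, $\Po\Pe=\Po(\prod_AT_A)\Pe$. On each joint eigenspace of their projectors, Eq.~\eqref{eq:gap} gives $\|\prod_AT_A\|\le a^{N_s}$. Hence, for every integer $D\ge1$,
\begin{align}
\|\one[N_s>D]\,\Po\Pe\|\le a^D. \label{eq:many}
\end{align}

Let $G_D$ project onto the space where $N_s\le D$ for every $s$. On a joint eigenspace of all the $Q_A$ within its range, call an interval good if it is full and $Q_A=1$. At each scale, at most $D+1$ intervals are not good. Each maximal good interval has a parent that is not good. The maximal good intervals therefore form a disjoint family $\mathcal J$ with at most $2h(D+1)$ members, covering all but at most $2(D+1)$ qubits. There are at most $n^{2h(D+1)}$ such families, and
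\begin{align*}
G_D\le\sum_{\mathcal J}Q_{\mathcal J},\qquad Q_{\mathcal J}=\prod_{A\in\mathcal J}Q_A.
\end{align*}

Every irreducible representation of $U(d_A)$ in $(\mathbb C^{d_A})^{\otimes p}$ has dimension at least $(d_A/2p)^p$. This follows from the hook content formula when $d_A\ge2p$, and is trivial otherwise. If $\sigma'$ is a density matrix, then $Q_{\mathcal J}\sigma'$ is a density matrix commuting with $\prod_{A\in\mathcal J}U(A)$. Each of its eigenvalues thus has multiplicity at least $\prod_{A\in\mathcal J}(d_A/2p)^p$, and its purity is at most the reciprocal of this number. Summing over $\mathcal J$,
\begin{align}
d^p\|G_D\sigma'\|_2^2\le n^{2h(D+1)}(2p)^{2hp(D+1)}2^{2p(D+1)}\le e^{2\tau D},\qquad\tau=C(p\log n)^2. \label{eq:few}
\end{align}

Let $\sigma_l$ be the average after $l$ rounds, and put $x_l=\log(d^{p/2}\|\sigma_l\|_2)$. The interleaved unitaries do not change this quantity. It is nonincreasing in $l$, and $x_0\le np$. Since $I-G_D\le\sum_s\one[N_s>D]$, Eqs.~\eqref{eq:many} and \eqref{eq:few} give
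\begin{align*}
e^{x_{l+1}}\le h\,a^De^{x_l}+e^{\tau D}.
\end{align*}
When $x_l\ge2\tau$, choose $D=\lfloor x_l/2\tau\rfloor$ to obtain $x_{l+1}\le(1-c/\tau)x_l+\log(h+1)$. So $x_l$ falls below $C\tau\log(h+1)$ within $C\tau\log(np)$ rounds. Both quantities are $O((p\log n)^3)$.
\end{proof}

\subsection{Appendix III}

We now prove Theorem~\ref{thm:main}, starting with case (a). Put $S=\min\{L\log L,\epsilon^4d\}$. If $n$ is bounded, so is $S$, and the claim holds by enlarging $C$. We may therefore assume that $n$, and hence $L$, is large. We will find an integer $t$, depending only on $n,L,\epsilon$, such that for every $\vec\theta$
\begin{align}
\Ex\,(E/\epsilon)^{2t}\le Ce^{-cS}. \label{eq:moment}
\end{align}

Markov's inequality then gives the bound for $E$. As a function of $\theta_k$, the objective is a trigonometric sum with frequencies in $[-2,2]$. Boas's interpolation formula~\cite{Boas} for such functions reads
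\begin{align*}
\partial_kE(\theta_k)=\frac8{\pi^2}\sum_{m\in\mathbb Z}\frac{(-1)^m}{(2m+1)^2}\,E\Big(\theta_k+\frac{(2m+1)\pi}4\Big).
\end{align*}
The absolute values of the coefficients sum to two. By Minkowski's inequality, Eq.~\eqref{eq:moment} also holds with $\partial_kE/2$ in place of $E$, which gives the bound for the gradient.

To prove Eq.~\eqref{eq:moment}, we may condition on the $A_l$ and, by convexity, take $\rho$ pure. Let $\mathcal V_m$ be the space of functions $\psi\mapsto\bra{\psi^{\otimes m}}X\ket{\psi^{\otimes m}}$ on the unit sphere of $\mathbb C^d$, with the uniform probability measure. These spaces are nested, and $\mathcal V_m$ is the sum of the irreducible representations $(\ell,0,\dots,0,-\ell)$ with $0\le\ell\le m$. Its dimension is $D_m^2$, where $D_m=\binom{d+m-1}m\le d^m$. Its reproducing kernel is constant on the diagonal, so $\|F\|_\infty\le D_m\|F\|_{L^2}$ for $F\in\mathcal V_m$.

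Take $F(\psi)=\bra\psi H\ket\psi^{2t}$. Levy's lemma~\cite{Ledoux} states that $\Pr(|\bra\psi H\ket\psi|\ge x)\le2e^{-cdx^2}$ for uniform $\psi$. Hence $\|F\|_{L^2}\le(C_1t/d)^t$ for an absolute $C_1$. Given $1\le M\le d$, split $F=F_<+F_\ge$ into levels below $M$ and levels at least $M$. Since $F_<\in\mathcal V_M$,
\begin{align}
\|F_<\|_\infty\le d^M(C_1t/d)^t. \label{eq:low}
\end{align}
Each $A_l$ preserves levels and norms. Each averaged round contracts the high levels by $\alpha=\alpha(n,M)\le\min\{1,CM^{-\gamma}\}$, by Theorem~\ref{thm:level}. Applying the supremum bound to the function $\psi\mapsto\Ex F_\ge(U\psi)$ in $\mathcal V_{2t}$ gives
\begin{align}
|\Ex F_\ge(U\psi)|\le D_{2t}\,\alpha^L(C_1t/d)^t. \label{eq:high1}
\end{align}

There is a second bound on the same quantity. By equivariance, $F_\ge$ is represented by the part $X$ of $H^{\otimes2t}$ at levels at least $M$, and $\|X\|_2\le d^t$. Apply the last $\lceil L/2\rceil$ rounds to $X$, and use Lemma~\ref{lem:purity} with $p=2t$ for the state produced by the earlier rounds. If $\lfloor L/2\rfloor\ge C_0(2t\log n)^3$, the Cauchy--Schwarz inequality gives
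\begin{align}
|\Ex F_\ge(U\psi)|\le\alpha^{L/2}\exp[C_0(2t\log n)^3]. \label{eq:high2}
\end{align}

\emph{Depths $(\log n)^4\le L\le n^{15/14}$.} Choose $M=\lceil L^{1/13}\rceil$ and $t=4M$. Then $(t\log n)^3=O(L^{51/52})$, so Eq.~\eqref{eq:high2} applies. Also $\epsilon^{-2t}\le2^{2t\sqrt L}=e^{o(L)}$. The high levels therefore contribute at most $(CM^{-\gamma})^{L/2}e^{o(L)}\le e^{-cL\log L}$ to Eq.~\eqref{eq:moment}. By Eq.~\eqref{eq:low} and $\epsilon\ge d^{-1/5}$, the low levels contribute at most
\begin{align*}
(C_1t\,d^{-7/20})^t\le d^{-t/4}=2^{-nM}.
\end{align*}
This suffices, because $nM\ge L^{14/15+1/13}\ge L\log L$ for large $L$.

\emph{Depths $L>n^{15/14}$.} Since $\epsilon^4d\ge d^{1/5}$, we have $n^{15/14}\le S\le d$ for large $n$. Choose $M=\lceil S^{1/20}\rceil$, so that $d^M=e^{O(S^{59/60})}$. We have $L\log S\ge S$: this is clear if $L\ge S$, and otherwise follows from $S\le L\log L$. Hence $\alpha^L\le S^{-\gamma L/21}\le e^{-\gamma S/21}$.

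Put $\eta=\min\{\gamma/84,C_1^{-2},1/10\}$. Let $t$ be the largest integer in $[1,d/e]$ with $t\log(d/t)\le\eta S$; it exists because $\log d=o(S)$. Then $t\le\eta S\le\eta\epsilon^4d$, and in particular $t+1\le d/e$. Maximality gives $t\log(d/t)\ge\eta S-\log d\ge\eta S/2$. Moreover,
\begin{align*}
D_{2t}\le(ed/t)^{2t}\le(d/t)^{4t}\le e^{\gamma S/21},\qquad\frac{C_1t}{\epsilon^2d}\le\sqrt{t/d}.
\end{align*}
Equations~\eqref{eq:low} and \eqref{eq:high1} now give
\begin{align*}
\Ex(E/\epsilon)^{2t}\le(d^M+1)(t/d)^{t/2}\le(d^M+1)e^{-\eta S/4}\le e^{-cS}.
\end{align*}
This proves case (a).

In case (b), bounded $L$ is again trivial. For large $L$ and $n\le5L+1$, case (a) applies. Otherwise, the backward light cone of $H$ has width at most $5L$. It lies in an interval that starts at an odd site and has $n'\in\{5L,5L+1\}$ qubits. The objective equals that of the plain circuit on this interval, with the reduced input state. Case (a) applies to the smaller circuit, and $\epsilon^42^{n'}\ge2^{5L-4\sqrt L}\ge L\log L$. \qed

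\subsection{Appendix IV}

It remains to prove Theorem~\ref{thm:lower}. Set $\delta=1/16$, and let $Y$ be a product of $r\le L$ rounds. We claim that, for any unit vector $\chi$ on qubits $3,\dots,n$, the following event has probability at least $\exp[-C\min\{L\log L,d\}]$: there is a unit vector $\chi'$ such that
\begin{align}
\|Y(\xi\otimes\chi)-\xi\otimes\chi'\|\le\delta\|\xi\|\qquad\text{for all }\xi\in\mathbb C^4. \label{eq:idle}
\end{align}
This is trivial for $r=0$. For $r\ge1$ we give two lower bounds on its probability. We use that a ball of radius $x\le1$ in $U(4)$, in operator norm, has Haar measure at least $(cx)^{16}$.

First, suppose that all bricks on bonds $1$ and $2$ are within $\delta/(2L)$ of the identity. This has probability at least $(c\delta/L)^{32L}$. Then $Y$ is within $\delta$ of a unitary acting trivially on the first two qubits, and Eq.~\eqref{eq:idle} holds.

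Second, remove the last layer of $Y$. The remaining $2r-1$ layers have a palindromic layout. By Haar invariance, their product has the law of $Y_1^{-1}Y_2$, where $Y_1,Y_2$ are independent copies of the first $r$ layers. Partition the isometries from $\mathbb C^4\otimes\chi$ to $\mathbb C^d$ into at most $(C/\delta)^{8d}$ cells of diameter at most $\delta/2$. By the Cauchy--Schwarz inequality, the restrictions of $Y_1$ and $Y_2$ fall in the same cell with probability at least $(\delta/C)^{8d}$. Independently, the last layer is within $\delta/2$ of the identity with probability at least $(c\delta/n)^{8n}$. Together these events give Eq.~\eqref{eq:idle} with $\chi'=\chi$, with probability at least $e^{-Cd}$. The claim follows.

Let $G=g'R(\vec\theta)g$ be the brick containing $\theta_k$. Splitting a further independent Haar gate off $g$, we may write $U=Y_+GY_-$. Here $Y_\pm$ are products of whole rounds, and the three factors are independent. Apply the claim to $Y_-$ with $\chi=\ket{0^{n-2}}$, and then to $Y_+$ with the resulting vector $\chi'$. Since $\|\partial_kG\|\le1$, on these two events
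\begin{align*}
\partial_kE=2\operatorname{Re}\bra{0^n}Y_-^\dagger G^\dagger Y_+^\dagger HY_+(\partial_kG)Y_-\ket{0^n}
\end{align*}
differs by at most $8\delta=1/2$ from $\partial_k\bra{00}G^\dagger Z_1Z_2G\ket{00}$.

This last derivative has the law of $i\bra\varphi[V_k,u^\dagger Z_1Z_2u]\ket\varphi$, where $\varphi\in\mathbb C^4$ and $u\in U(4)$ are independent and Haar random. It equals $2$ when $u^\dagger Z_1Z_2u$ is a Pauli operator anticommuting with $V_k$ and $\varphi$ is a suitable eigenvector. By continuity, it exceeds $3/2$ with probability bounded below by an absolute constant. Multiplying the three probabilities proves the theorem. \qed

\end{document}
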